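# Cold starts for the one-step Laplace approximation: a sharp signal-strength threshold and the number of Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step Laplace approximation (OLAP) of Hou, Wang and Atchadé scores each submodel of a generalized linear model after one Newton step from a truncated initial estimator. We show that this shortcut can make the Gibbs sampler, started from the null model, exponentially slow in problems where the exact posterior is sampled in $O(p)$ iterations. We consider logistic and Poisson regression with fixed sparsity, independent irrelevant covariates, $n\le p\le e^{o(\sqrt n)}$, a rate-optimal initial estimator and a sufficiently sparse prior.

For standard Gaussian covariates the signal norm $\gamma$ has a critical value, which lies in $(1.6,1.74)$ for Poisson and in $(2.4,5.8)$ for logistic regression. Below it the sampler mixes in $O(p)$ iterations. Above it the sampler needs $e^{cn}$ iterations whenever the individual coefficients are small enough. In the Poisson case, the worst-case number of Newton steps that restores fast mixing is $(0.0684\ldots+o(1))e^{\gamma^2}$ as $\gamma\to\infty$. In the logistic case no fixed number of steps suffices if $\gamma\ge11$ and no coefficient carries more than half of $\gamma^2$. A related example with bounded covariates disproves the theorem that the one-step family inherits variable selection consistency from the MLE family. Expanding the likelihood before truncating it restores $O(p)$ mixing at the same cost per model.

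## 1. Introduction

Outside the linear model, Bayesian variable selection relies on two approximations. Marginal likelihoods are replaced by computable scores, and the resulting distribution over models is explored by MCMC. This paper shows how the first approximation can defeat the second. We observe $\{(y_i,\mathbf x_i),\,1\le i\le n\}$, with $\mathbf x_i\in\mathbb R^p$, and use the log-likelihood
$$\ell(\theta)=\sum_{i=1}^n y_i\langle\theta,\mathbf x_i\rangle-\psi(\langle\theta,\mathbf x_i\rangle),$$
where $\psi(x)=\log(1+e^x)$ (logistic regression) or $\psi(x)=e^x$ (Poisson regression). The model is well specified, with true parameter $\theta_\star$ supported on $\delta_\star\in\Delta=\{0,1\}^p$.

A model $\delta\in\Delta$ has prior weight $p^{-\mathsf u\|\delta\|_0}$, and its coefficients have a standard Gaussian prior. Let $\ell^\delta$ be the restriction of $\ell$ to $\delta$, and set $\bar\ell^\delta(w)=\ell^\delta(w)-|w|^2/2$. All the distributions that we study have the form
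$$\Pi_V(\delta)\propto W_V(\delta)=p^{-\mathsf u\|\delta\|_0}e^{V(\delta)}$$
for some *score* $V$. The exact posterior has score $V_{\rm ex}(\delta)=\log\int e^{\ell^\delta}\,{\rm d}\mathbf N(0,I)$. The leading term of its Laplace approximation is $V_\infty(\delta)=\bar\ell^\delta(\hat\theta^\delta)$, where $\hat\theta^\delta$ maximizes $\bar\ell^\delta$. Scores of this kind have good statistical properties (Chen and Chen (2008); Barber et al. (2016); Lee et al. (2025)), but they require one optimization per model.

Hou, Wang and Atchadé (2024), henceforth HWA, compute a single estimator $\tilde\theta$, truncate it to $\delta$, and take one Newton step. More generally, define
$$\theta_0^\delta=[\tilde\theta]_\delta,\qquad \theta^\delta_{l+1}=\theta_l^\delta-\big(\nabla^2\bar\ell^\delta(\theta_l^\delta)\big)^{-1}\nabla\bar\ell^\delta(\theta_l^\delta),\qquad V_k(\delta)=\bar\ell^\delta(\theta_k^\delta).\tag{1}$$
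OLAP is the distribution $\Pi_{V_1}$. Theorems 4 and 6 of HWA together assert that, under regularity conditions, its Gibbs sampler mixes in polynomial time, including from initial models that miss relevant variables. HWA point out that the actual convergence could be faster than their bound.

Le Cam's argument for the one-step procedure requires a starting point close to the maximizer. If $\delta$ omits relevant variables, $[\tilde\theta]_\delta$ is in general not close to $\hat\theta^\delta$, even when $\tilde\theta=\theta_\star$. Such models carry negligible posterior mass, but a sampler started from the null model has to cross them.

Some related facts are known. Yang et al. (2016) showed in linear regression that posterior concentration does not imply rapid mixing. Chang and Zhou (2024) relate mixing to unimodality, and Atchadé (2021) obtains bounds from warm starts. The local modes discussed in those papers belong to the exact posterior. It is also classical that Newton's method can fail to converge in generalized linear models (Böhning and Lindsay (1988); Marschner (2011)). Rossell et al. (2021) prove consistency results for a Laplace approximation expanded at zero, and leave open the theory for expansion points refined by a few Newton steps. We are not aware of earlier results that determine when truncated Newton iterations destroy rapid mixing.

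### 1.1. Main contributions

We work under assumption H below, which fixes the sparsity and makes the irrelevant covariates independent, and we take $\mathsf u$ large.

- For Gaussian designs, OLAP has a sharp threshold in $|\theta_\star|$. Below it every signal gives $O(p)$ mixing from the null model. Above it every sufficiently spread-out signal requires time $e^{cn}$ (Theorem 2).
- For Gaussian designs and strong signals, we find the worst-case number of Newton steps needed in Poisson regression, with its leading constant (Theorem 3). In logistic regression no fixed number suffices for all signals, even with backtracking (Theorem 4).
- Theorem 6 of HWA is false as stated, already with two relevant variables (Theorem 5).
- In all these problems the exact posterior is sampled in $O(p)$ iterations, and so is a classical quadratic approximation that costs no more than OLAP (Theorem 1).

### 1.2. Outline

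Section 2 states the main results. Section 3 reduces them to the study of a deterministic function on the submodels of $\delta_\star$. Section 4 treats the simulation design of HWA, and Section 5 concludes. Proofs are in the appendix.

### 1.3. Notations

We write $|\cdot|$ for the Euclidean norm and $[\theta]_\delta$ for the subvector of $\theta$ selected by $\delta$. Models are identified with sets of variables, and $0$ is the null model. Let $\mathcal C=\{\delta:\delta\subseteq\delta_\star\}$. For $\delta\in\Delta$, let $\delta^\circ=\delta\cap\delta_\star$, and let $j(\delta)$ be the number of irrelevant variables in $\delta$.

Limits are taken as $n\to\infty$ unless stated otherwise. "With high probability" (w.h.p.) refers to the data and means with probability tending to one. The constants $c,C>0$ never depend on $n$ or $p$. The variable $Z$ is standard normal.

## 2. The Gibbs sampler from a cold start

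We make the following assumption throughout.

**H.**

1. $\theta_\star=(\vartheta,0)$, where $s\ge2$ and $\vartheta\in(\mathbb R\setminus\{0\})^s$ are fixed. Moreover $p\ge n$ and $\log p=o(\sqrt n)$.
2. The observations are i.i.d. and $\mathbf x_i=(z_i,\xi_i)$. The vector $z_i\in\mathbb R^s$ is either $\mathbf N(0,I_s)$, or has a fixed bounded distribution with nonsingular second moment matrix. The vector $\xi_i$ is independent of $(z_i,y_i)$, and its entries are i.i.d. standard normal or i.i.d. uniform on $\{\pm1\}$.
3. For some constant $C_0$, w.h.p. $\|\tilde\theta-\theta_\star\|_1\le C_0\sqrt{\log(p)/n}$.

The last condition is the usual rate of the lasso at fixed sparsity. It also allows $\tilde\theta=\theta_\star$. We call the design *Gaussian* if $\mathbf x_i\sim\mathbf N(0,I_p)$, and we set $\gamma=|\theta_\star|$. The number of Newton steps $k\ge1$ does not depend on $n$.

Unless stated otherwise, $\mathsf u$ is any fixed number above a constant $\mathsf u_0$. This constant may depend on the quantities fixed in H and on the score. HWA similarly require $\mathsf u$ to exceed a problem-dependent constant.

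The Gibbs sampler picks a uniform coordinate and redraws it from its conditional distribution under $\Pi_V$. This is Algorithm 1 of HWA with $J=1$. Let $\mathbb P_\delta$ be its law from $\delta$, given the data, and let $\tau=\min\{N:\delta^{(N)}\supseteq\delta_\star\}$.

- The score $V$ is **fast** if for every $\zeta>0$ there is $C$ such that, w.h.p., $\|\mathbb P_\delta(\delta^{(N)}\in\cdot)-\Pi_V\|_{\rm tv}\le\zeta$ for all $\delta\in\mathcal C$ and all $N\ge Cp$.
- The score $V$ is **slow** if $\mathbb P_0(\tau\le e^{cn})\to0$ in probability for some $c>0$.

The order $p$ cannot be improved, since each relevant coordinate must be selected at least once.

We start with the benchmarks. Let $Q$ be the second-order Taylor polynomial of $\ell(\theta)-|\theta|^2/2$ at the *untruncated* vector $\tilde\theta$. Let $V_{\rm q}(\delta)$ be the maximum of $Q$ over vectors supported on $\delta$. This type of approximation goes back to Lawless and Singhal (1978); see also Wang and Leng (2007). Once the fitted values of $\tilde\theta$ are stored, $V_{\rm q}(\delta)$ costs $O(n\|\delta\|_0^2+\|\delta\|_0^3)$ operations, as does $V_1(\delta)$.

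**Theorem 1.** *Assume H. For each of the scores $V_k,V_\infty,V_{\rm ex},V_{\rm q}$, we have $\Pi_V(\delta_\star)\to1$ in probability. The scores $V_\infty$, $V_{\rm ex}$ and $V_{\rm q}$ are fast.*

*Proof.* See Appendix A. ∎

In particular, OLAP and the exact posterior are asymptotically equal in total variation. The failures below are purely computational.

### 2.1. A sharp threshold for OLAP

**Theorem 2.** *Assume H with a Gaussian design. For each of the two regression models there is a numerical constant $\gamma_c$ with the following properties.*

1. *If $\gamma<\gamma_c$, then $V_1$ is fast.*
2. *If $\gamma>\gamma_c$, there is $\beta(\gamma)>0$ such that $V_1$ is slow whenever $\|\theta_\star\|_\infty\le\beta(\gamma)$.*

*For Poisson regression $1.6<\gamma_c<\sqrt3$. For logistic regression $\sqrt6\le\gamma_c<5.8$.*

*Proof.* See Appendix B, where $\gamma_c$ is defined through an explicit function of one variable. ∎

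In the Poisson case $\mathbb Ey_i=e^{\gamma^2/2}$, so the transition occurs at a mean count between $3.6$ and $4.5$.

### 2.2. Additional Newton steps

Set $c_\star=(\sqrt2-1)e^{1-\sqrt2}/4=0.0684\ldots$.

**Theorem 3.** *Assume H, with Poisson regression and a Gaussian design. For every $\eta\in(0,1)$ there is $\gamma_0$ such that the following holds for $\gamma\ge\gamma_0$.*

1. *If $k\ge(1+\eta)c_\star e^{\gamma^2}$, then $V_k$ is fast for every $\theta_\star$ of norm $\gamma$.*
2. *If $k\le(1-\eta)c_\star e^{\gamma^2}$, and $\theta_\star$ has $s=\lceil\gamma^2/(\sqrt2-1)\rceil$ nonzero entries of equal magnitude, then under $V_k$ we have $\mathbb P_0(\tau\le e^{\sqrt n/4})\to0$ in probability.*

*Proof.* See Appendix C. ∎

One may also try to control the step size. Fix $\sigma\in[0,1/2)$. Call a score $V(\delta)=\bar\ell^\delta(\hat\beta^\delta)$ a *safeguarded $k$-step score* if $\hat\beta^\delta=\theta^\delta_k$ whenever all the steps in (1) pass the Armijo test
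$$\bar\ell^\delta(\theta^\delta_{l+1})-\bar\ell^\delta(\theta^\delta_l)>\sigma\langle\nabla\bar\ell^\delta(\theta^\delta_l),\theta^\delta_{l+1}-\theta^\delta_l\rangle,\qquad 0\le l<k.\tag{2}$$
If a test fails, $\hat\beta^\delta$ is arbitrary. This covers step-halving and backtracking from a unit step.

**Theorem 4.** *Assume H, with logistic regression and a Gaussian design.*

1. *If $\gamma\ge11$ and $\|\theta_\star\|_\infty^2\le\gamma^2/2$, then $V_k$ is slow for every $k$.*
2. *There are $C,\beta>0$, depending only on $\sigma$, such that every safeguarded $k$-step score is slow if $\gamma\ge\exp(C3^k)$ and $\|\theta_\star\|_\infty\le\beta$.*

*Proof.* See Appendix D. ∎

**Remark.** The two parts have different causes. In part 1 the Newton iterates fail to converge. In part 2 they approach the maximizer at a cubic rate, but the remaining error exceeds the small gain in likelihood that a few relevant variables provide. Safeguarded Newton iterations therefore need at least $\log_3\log\gamma-O(1)$ steps in the worst case.

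### 2.3. Variable selection consistency of the one-step family

HWA call a family of estimators *variable selection consistent* if its score $V(\delta)=\bar\ell^\delta(\hat\beta^\delta)$ satisfies, for some constants $c_1,c_2>0$,
$$V(\delta)\le V(\delta^\circ)+c_1j(\delta)\log p,\qquad\delta\in\Delta,\tag{3}$$
$$V(\delta)\ge V(\delta_0)+c_2(\|\delta\|_0-\|\delta_0\|_0)n,\qquad\delta_0\subseteq\delta\subseteq\delta_\star.\tag{4}$$
Their Theorem 6 states that this property passes from $V_\infty$ to $V_1$ once $n\ge C's^4\log p$. It assumes that $\tilde\theta$ and $\hat\theta^{\delta_\star}$ are within $O(\sqrt{s\log(p)/n})$ of $\theta_\star$, together with five conditions (their H1):

- (i) the covariates are uniformly bounded;
- (ii) $\|\nabla\ell(\theta_\star)\|_\infty=O(\sqrt{n\log p})$;
- (iii) $\psi$ is strictly convex and $|\psi'''|\le C\psi''$;
- (iv) at the truncation of $\tilde\theta$ to any $\delta\in\mathcal C$, the $s$-sparse eigenvalues of $-\nabla^2\ell/n$ lie between two positive constants;
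- (v) the off-diagonal entries of $\nabla^2\ell$ are $O(\sqrt{n\log p})$, uniformly over $s$-sparse points within $c\sqrt{s\log(p)/n}$ of $\theta_\star$.

**Theorem 5.** *Assume H, with logistic regression, $\vartheta=(6,6)$, and $\xi_i$ uniform on $\{\pm1\}^{p-2}$. Let $z_i$ be an independent uniform sign times a vector equal to $(3,-1)$, $(-1,3)$ or $(1,1)$, with probabilities $1/8$, $1/8$ and $3/4$. Then w.h.p. all the hypotheses of Theorem 6 of HWA hold, with constants independent of $n$. Nevertheless, for every $k$, the score $V_k$ violates (4) w.h.p. and is slow.*

*Proof.* See Appendix E. ∎

**Remark.** The proof in HWA bounds $|\hat\theta^{\delta_0}-[\theta_\star]_{\delta_0}|$ by $|\hat\theta^{\delta_\star}-\vartheta|$ for $\delta_0\subseteq\delta_\star$. This is the step that fails. In Theorem 5, with $\delta_0$ a single variable, the first quantity has a positive limit and the second tends to zero.

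## 3. Limiting scores and mixing times

The population log-likelihood is
$$L(w)=\mathbb E[y_1\langle w,z_1\rangle-\psi(\langle w,z_1\rangle)],\qquad w\in\mathbb R^s.$$
It has a negative definite Hessian and is maximized at $\vartheta$. To each score $V$ we attach a *limiting score* $F:\mathcal C\to\mathbb R$.

- For $V_k$, $F_k(\delta)$ is the value of $L$ after $k$ Newton steps within the model $\delta$, started at $[\vartheta]_\delta$.
- For $V_\infty$ and $V_{\rm ex}$, $F_\infty(\delta)$ is the maximum of $L$ over the model $\delta$.
- For $V_{\rm q}$, $F_{\rm q}(\delta)$ is the maximum over the model $\delta$ of the second-order Taylor polynomial of $L$ at $\vartheta$.

In each case $\delta_\star$ is the unique maximizer of $F$.

Over an exponentially long run the sampler can collect many irrelevant variables, and these might open a way around a valley of $F$. The next lemma controls their effect. Set $r_0=0$ and $r_j=\sqrt{j\log(ep/j)/n}$.

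**Lemma 6.** *Assume H. For each of the four scores, $V(\delta)/n\to F(\delta)$ in probability for $\delta\in\mathcal C$. Moreover there are constants $C,c_1,\epsilon>0$ such that w.h.p. $V\le Cn$ on $\Delta$, and the following hold.*

1. *The scores $V_\infty,V_{\rm ex},V_{\rm q}$ and $V_1$ satisfy (3).*
2. *The score $V_k$ satisfies (3) whenever $j(\delta)\log p\le\sqrt n$. Also $V_k(\delta_\star)\ge V_\infty(\delta_\star)-C\log p$.*
3. *In logistic regression, if $r=r_{j(\delta)}\le\epsilon$, then*
$$\max_{l\le k}|\theta_l^\delta-(\theta_l^{\delta^\circ},0)|+n^{-1}|V_k(\delta)-V_k(\delta^\circ)|\le Cr^{2^{-k}}.$$

*Proof.* See Appendix F.2. ∎

Call $\mathcal B\subseteq\mathcal C$ a *barrier* for $\delta_0\in\mathcal C$ if two conditions hold. First, $\max_{\mathcal B}F<F(\delta_0)$. Second, $\mathcal B$ meets every sequence in $\mathcal C$ that leads from $\delta_0$ to $\delta_\star$ and gains at most one variable at each step. Energy barriers are a standard tool for low-temperature chains (Holley and Stroock (1988)).

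**Proposition 7.** *Assume H, and let $V$ be one of the four scores.*

1. *$\Pi_V(\delta_\star)\to1$ in probability.*
2. *Let $\delta\in\mathcal C$. W.h.p., the following event has $\mathbb P_\delta$-probability $1-o(1)$: the first $p^2$ updates stay in $\mathcal C$, and each of them that compares two models of $\mathcal C$ with different values of $F$ returns the larger one. If $F$ can be strictly increased at every $\delta\in\mathcal C\setminus\{\delta_\star\}$ by adding one variable, then $V$ is fast.*
3. *Let $V=V_1$, or let $V=V_k$ in logistic regression. If $\delta_0$ has a barrier, then w.h.p. $\mathbb P_{\delta_0}(\tau\le e^{cn})\le e^{-cn}$. This holds for any sequence of $\Pi_V$-invariant Markov updates that add at most one variable each. If $\log p/\log n\to1$, it holds for every $\mathsf u>0$.*
4. *Let $V=V_k$. If $F_k(\delta)<F_k(0)$ for all $\delta\in\mathcal C$ of size one, then $\mathbb P_0(\tau\le e^{\sqrt n/4})\to0$ in probability.*

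*Proof.* See Appendix F.3. ∎

For Gaussian designs, $F_k$ is a function of one variable. Set
$$\Psi(x)=\mathbb E\psi(xZ),\qquad h(x)=\Psi'(x)=x\,\mathbb E\psi''(xZ),\qquad\lambda=h(\gamma)/\gamma.$$
For $\rho\in[0,\gamma]$, put $b=\lambda\rho$ and
$$N(x)=x-\frac{h(x)-b}{h'(x)},\qquad\rho_0=\rho,\quad\rho_{l+1}=N(\rho_l),\qquad f_k(\rho)=b\rho_k-\Psi(\rho_k).\tag{5}$$

**Lemma 8.** *For a Gaussian design, $F_k(\delta)=f_k(\rho)$ with $\rho=|[\vartheta]_\delta|$.*

*Proof.* Stein's identity gives $L(w)=\lambda\langle w,\vartheta\rangle-\Psi(|w|)$. Within a model $\delta\ne0$, let $e=[\vartheta]_\delta/\rho$. At $w=xe$ the gradient is $(b-h(x))e$, and $e$ is an eigenvector of the Hessian with eigenvalue $-h'(x)$. The Newton iterates are therefore $\rho_le$. ∎

## 4. Illustration with the simulation design of HWA

The low-correlation experiments of HWA use a Gaussian design, ten coefficients with magnitudes between 2 and 3, and $\mathsf u=0.8$.

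**Corollary 9.** *Assume H with a Gaussian design, $s=10$, $2\le|\vartheta_l|\le3$ for all $l$, and $\log p/\log n\to1$. Then $V_1$ is slow for every $\mathsf u>0$, in both logistic and Poisson regression.*

*Proof.* See Appendix D. ∎

The proof finds a barrier for the null model. The lower bound therefore also applies to add-delete-swap samplers and to their locally informed Metropolis versions. The statement is asymptotic. It does not contradict the estimates that HWA report for $n\le2000$, most of which concern chains started from the lasso support.

## 5. Concluding remarks

A polynomial cold-start guarantee for OLAP cannot hold under the hypotheses of HWA. For Gaussian designs and fixed sparsity, it holds for all signals of norm below $\gamma_c$ and fails for some signal of every larger norm. The obstruction comes from expanding the likelihood at a truncated estimator, and $V_{\rm q}$ avoids it.

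Our lower bounds do not concern chains whose initial state contains $\delta_\star$. As in HWA, no intercept is forced into every model, and we make no claim about that variant. We have not treated growing sparsity or correlated irrelevant covariates. We also do not know whether $e^{\sqrt n/4}$ in Theorem 3 can be replaced by $e^{cn}$ when $k\ge2$.

## Appendix A. Proof of Theorem 1

Concentration is Proposition 7(1). Both $F_\infty(\delta)$ and $F_{\rm q}(\delta)$ are restricted maxima of a smooth strictly concave function whose only critical point is $\vartheta$. If $\delta\ne\delta_\star$, the gradient at the restricted maximizer is nonzero in some coordinate outside $\delta$. Adding that coordinate strictly increases the maximum, so Proposition 7(2) applies. ∎

## Appendix B. Proof of Theorem 2

Primes on $\rho_l$ denote derivatives in $\rho$ at fixed $\gamma$. Differentiating (5) gives
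$$f_k'=\lambda\rho_k+(b-h(\rho_k))\rho_k',\qquad\rho_{l+1}'=\frac{\lambda+(\rho_l-\rho_{l+1})h''(\rho_l)\rho_l'}{h'(\rho_l)}.\tag{6}$$
Write $f=f_1$. We use two facts.

- Near zero $f'(\rho)=\lambda^2\rho/h'(0)+O(\rho^3)$, so $f'>0$ for small $\rho>0$.
- Since $\Psi\ge\Psi(0)$, the inequality $\rho_1\le0$ implies $f(\rho)\le f(0)$, strictly if $\rho_1<0$.

Define
$$\Gamma=\{\gamma>0:\ f'(\rho)\le0\text{ for some }\rho\in(0,\gamma)\},\qquad\gamma_c=\inf\Gamma.$$
We claim that $\gamma_c$ satisfies the stated bounds and that
$$\text{for every }\gamma>\gamma_c,\quad f'(\rho)<0\ \text{ for some }\rho\in(0,\gamma).\tag{7}$$
Assume this for the moment. If $\gamma<\gamma_c$, then $f$ is strictly increasing, and $V_1$ is fast by Lemma 8 and Proposition 7(2).

Let $\gamma>\gamma_c$. Let $\bar\rho$ be the first positive zero of $\rho\mapsto\rho_1$, or $\gamma$ if there is none. By (7) and the two facts, $f'$ takes a negative value in $(0,\bar\rho)$. The function $f$ is real analytic on this interval; in the logistic case this follows from (8) below. Hence there are $0<\rho_-<\rho_+<\gamma$ such that $f$ strictly increases on $[0,\rho_-]$ and strictly decreases on $[\rho_-,\rho_+]$.

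Choose $0<\beta^2<\min(\rho_-^2,\rho_+^2-\rho_-^2)$ so small that $\min_{I_-}f>\max_{I_+}f$, where
$$I_\pm=\{\rho\ge0:\rho_\pm^2-\beta^2\le\rho^2\le\rho_\pm^2\}.$$
Suppose $\|\theta_\star\|_\infty\le\beta$, so that one update changes $\rho^2$ by at most $\beta^2$. By Proposition 7(2), while $\rho$ is below $I_-$ the chain accepts relevant additions and rejects deletions. With probability $1-o(1)$ it thus reaches, within $p^2$ updates and before $\tau$, a model of $\mathcal C$ with $\rho\in I_-$. The models with $\rho\in I_+$ form a barrier for each such model. Proposition 7(3) and the strong Markov property show that $V_1$ is slow.

### Proof of the claim for Poisson regression

Here $\Psi(x)=e^{x^2/2}$ and $\lambda=e^{\gamma^2/2}$. Put
$$a=\rho^2,\qquad t=\frac{\rho_1}{\rho}=\frac{\lambda e^{-a/2}+a}{1+a},\qquad x=\frac{a(t-1)}t.$$
Pairs $0<\rho<\gamma$ correspond bijectively to pairs $x>0$, $t>1$, through $a=xt/(t-1)$ and $\lambda=e^{a/2}t(1+x)$. By (6), $\rho_1'=t(1-(2+a)x)/(1+a)$, and
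$$f'(\rho)=\frac{\rho t^2e^{a/2}}{1+a}\,S,\qquad S=(2+a)(1-x^2)-e^{xt(t+1)/2}\big(1-(2+a)x\big).$$

If $x\ge1$ then $S>0$, because the exponential exceeds $1+x$ and $(2+a)x-1>(2+a)(x-1)$. So $S\le0$ forces $x<1$, and then $(2+a)x<1$. Starting from a point with $S\le0$, increase $t$ at fixed $x$. Then $a$ decreases and $S$ strictly decreases, while $\lambda$ tends continuously to infinity. Every larger value of $\lambda$ is therefore attained with $S<0$. This proves (7).

At $x=0.15$ and $t=3.5$ we have $a=0.21$ and $S<2.161-3.25\times0.6685<0$. There $\lambda=4.025e^{0.105}<e^{3/2}$. Hence $\gamma_c<\sqrt3$.

Conversely, suppose $S\le0$. Since $(1-2x)e^{2x}\le1-x^2$,
$$e^{xt(t+1)/2}\ge\frac{2(1-x^2)}{1-2x}\ge2e^{2x},\qquad\text{so}\qquad xt\,(t+1-4/t)\ge2\log2.$$
As $t+1-4/t\le2t-3$, we get $t>3/2$ and $xt\ge2\log(2)/(2t-3)$. If $t>4$ then $\lambda>4$. Otherwise $a\ge4x/3$, and
$$\lambda\ge t\Big(1+\frac{5x}3\Big)\ge t+\frac{1.15}{t-3/2}\ge\frac32+2\sqrt{1.15}>3.64.$$
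Thus $\gamma_c^2\ge2\log3.64>1.6^2$.

### Proof of the claim for logistic regression

The functions $\mu(x)=\mathbb E\psi''(xZ)=h(x)/x$ and $h'(x)=\mathbb E[Z^2\psi''(xZ)]$ have negative derivatives on $(0,\infty)$. Fix $\rho\in(0,\gamma)$. The quantity
$$d=\rho-\rho_1=\rho(\mu(\rho)-\lambda)/h'(\rho)$$
is positive. As $\gamma$ increases, $\lambda=\mu(\gamma)$ decreases and $d$ increases. By (6),
$$f'(\rho)=\lambda\rho_1+E\rho_1',\qquad E=\int_{\rho_1}^\rho(h'(x)-h'(\rho))\,{\rm d}x,\qquad\rho_1'=\frac{\lambda+dh''(\rho)}{h'(\rho)}.$$

Suppose $f'(\rho)\le0$ at $\gamma$, and let $\gamma'>\gamma$. If $\rho_1\le0$ at $\gamma'$, the two facts above give a point where $f'<0$. Otherwise $\rho_1>0$ and $E>0$ at both values, so $\rho_1'<0$ at $\gamma$. Passing to $\gamma'$ decreases $\lambda\rho_1$, increases $E$, and makes $\rho_1'$ more negative. Hence $f'(\rho)<0$ at $\gamma'$. This proves (7).

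For the lower bound, use $|\psi'''(t)|\le|t|\psi''(t)/2$. Gaussian integration by parts gives
$$-\mu'\le\tfrac\rho2\,\mathbb E[Z^2\psi''(\rho Z)]=\tfrac\rho2(\mu+\rho\mu'),\qquad-h''\le\tfrac\rho2\,\mathbb E[Z^4\psi''(\rho Z)]=\tfrac\rho2(3h'+\rho h'').$$
Thus $-\mu'/\mu\le\rho/(2+\rho^2)$ and $-h''/h'\le3\rho/(2+\rho^2)$. Let $\gamma^2\le6$ and $v=\sqrt{2/(2+\rho^2)}\in[1/2,1]$. Integrating the first inequality gives $\mu(\rho)/\lambda\le2v$. The second then yields
$$-dh''(\rho)/\lambda\le3(1-v^2)(2v-1)\le3/4.$$
So $\rho_1'>0$ on $(0,\gamma)$, which implies $\rho_1>0$ and $f'>0$. Hence $\gamma_c\ge\sqrt6$.

For the upper bound, put $h_\infty=(2\pi)^{-1/2}$. For $x>0$,
$$h(x)=h_\infty\int\psi''(t)e^{-t^2/(2x^2)}\,{\rm d}t.\tag{8}$$
The function $\psi''$ is a centered probability density with variance $\pi^2/3$. Therefore
$$1-\frac{\pi^2}{6x^2}\le\frac{h(x)}{h_\infty}\le1,\qquad\frac{h'(x)}{h_\infty}\le\frac{\pi^2}{3x^3},\qquad b\le\frac{h_\infty\rho}\gamma.$$
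Since $h$ is odd, it follows for $x$ of either sign that
$$\frac{N(x)}x\le\frac32-\frac{3x^2}{\pi^2}\Big(1-\frac\rho\gamma\Big)\qquad\text{whenever }x^2\Big(1-\frac\rho\gamma\Big)>\frac{\pi^2}6.\tag{9}$$
In particular $\rho_1<0$ if $\rho^2(1-\rho/\gamma)>\pi^2/2$. This holds for $\gamma=5.79$ and $\rho=2\gamma/3$, so $\gamma_c<5.8$. ∎

## Appendix C. Proof of Theorem 3

In this appendix $o(1)$ refers to $\gamma\to\infty$, uniformly in $\rho$. We have $\lambda^2=e^{\gamma^2}$, $h(x)=xe^{x^2/2}$, and
$$N(x)=\frac{x^3+be^{-x^2/2}}{1+x^2},\qquad\rho_1=\lambda\chi(\rho)+\frac{\rho^3}{1+\rho^2},\qquad\chi(\rho)=\frac{\rho e^{-\rho^2/2}}{1+\rho^2}.\tag{10}$$
The maximum of $\chi^2$ is $2c_\star$, attained at $\rho^2=\sqrt2-1$.

**Part 2.** Models of size one have $\rho^2=\sqrt2-1+o(1)$, so $\rho_1^2\ge(2-\eta)c_\star\lambda^2$ for large $\gamma$. For $x\ge0$,
$$N(x)^2\ge x^6/(1+x^2)^2\ge x^2-2.$$
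Hence $\rho_k^2\ge\rho_1^2-2k\ge\eta c_\star\lambda^2$. As $b\le\lambda$, for large $\gamma$ we obtain
$$f_k(\rho)\le(\eta c_\star)^{-1/2}\rho_k^2-e^{\rho_k^2/2}<-1=f_k(0).$$
Proposition 7(4) applies.

**Part 1.** By Proposition 7(2), it suffices to show $f_k'>0$ on $(0,\gamma)$. The root $\hat\rho$ of $h=b$ lies in $[\rho,\gamma]$. Since $h$ is increasing and convex on $[0,\infty)$, we have $\rho_1\ge\rho_2\ge\dots\ge\hat\rho$. Put $\nu_l=h(\rho_l)/b-1$, which is nonnegative for $l\ge1$. Since $b\le\lambda\rho_k$, (6) shows that it is enough to prove
$$\nu_k|\rho_k'|<1.\tag{11}$$

For $x\ge\hat\rho$, set $e(x)=1-b/h(x)\in[0,1)$. Then $N(x)=x-e(x)x/(1+x^2)$, so
$$N(x)^2\le x^2-e(x)\big(2-3/(1+x^2)\big).$$
If $x\ge2\gamma$, then $e(x)\ge1-h(\gamma)/h(2\gamma)=1-o(1)$. Also $\rho_1^2\le(2+o(1))c_\star\lambda^2$. The iterates therefore fall below $2\gamma$ within $(1+o(1))c_\star\lambda^2$ steps. From (10) we have $\rho_1\le b$, so at that time $\nu_l\le e^{2\gamma^2}$.

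Next, $hh''/h'^2=x^2(3+x^2)/(1+x^2)^2\le9/8$. Since $h''$ is increasing, Taylor's formula gives, for $l\ge1$,
$$\nu_{l+1}\le\frac{h''(\rho_l)}{2b}\Big(\frac{b\nu_l}{h'(\rho_l)}\Big)^2\le\frac9{16}\,\frac{\nu_l^2}{1+\nu_l}\le\frac9{16}\min(\nu_l,\nu_l^2).$$
After $O(\gamma^2)$ further steps, $\nu_l\le1/2$. For large $\gamma$ this happens at an index $k_1\le(1+\eta/2)c_\star\lambda^2$. Then $k-k_1\ge\eta k/4$, and $\nu_k\le2^{-2^{\eta k/4}}$.

Finally, (10) gives $|\rho_1'|\le C\lambda$, and (6) gives $|\rho_{l+1}'|\le\frac98|\rho_l'|+\lambda$ for $l\ge1$. Hence $|\rho_k'|\le C\lambda(9/8)^k\le C\sqrt k\,(9/8)^k$, with absolute constants. Since $k\ge c_\star e^{\gamma^2}$, (11) holds once $\gamma$ is large. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 9

**Theorem 4, part 1.** Let $\mathcal B$ consist of the models with $1/3\le\rho/\gamma\le4/5$. The corresponding interval for $\rho^2$ is longer than $\gamma^2/2$, so adding one variable cannot jump over it. On $\mathcal B$,
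$$\rho^2(1-\rho/\gamma)\ge121\cdot\tfrac2{27}>\tfrac{5\pi^2}6,\qquad\rho(1-\rho/\gamma)\ge1.76.$$
By (9), $|N(x)|\ge|x|$ whenever $|x|\ge\rho$. So $|\rho_k|\ge\rho$ for every $k$. Since $\Psi(x)\ge\mathbb E(xZ)_+=h_\infty|x|$,
$$f_k(\rho)\le-h_\infty(1-\rho/\gamma)|\rho_k|\le-1.76\,h_\infty<-\log2=f_k(0).$$
Thus $\mathcal B$ is a barrier for the null model, and Proposition 7(3) applies.

**Theorem 4, part 2.** We have $h(x)=x/4-x^3/16+O(x^5)$, and $N_0(x):=x-h(x)/h'(x)=-x^3/2+O(x^5)$. Choose $x_0\in(0,1/2]$, depending only on $\sigma$, such that for $|x|\le x_0$,
$$|x|^3/3\le|N_0(x)|\le|x|^3,\qquad h'(x)\ge1/5,\qquad(1-\sigma)h'(x)>1/8.$$
Since $N=N_0+b/h'$, the conditions $|x|\le x_0$ and $b\le|x|^3/60$ imply $|x|^3/4\le|N(x)|\le|x|/2$.

Take $\beta=x_0/2$, and let $\mathcal B$ consist of the models with $x_0/2\le\rho\le x_0$. Put $q_l=2(x_0/4)^{3^l}$, so that $q_0=x_0/2$ and $q_{l+1}=q_l^3/4$. On $\mathcal B$ we have $b\le1/\gamma\le q_k/15$, provided the constant $C$ in the theorem is large. Then $b\le q_l^3/60$ for $l<k$, and induction gives $q_l\le|\rho_l|\le x_0$ for $l\le k$. Consequently
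$$f_k(\rho)-f_k(0)\le b|\rho_k|-\rho_k^2/10<0,$$
and $\mathcal B$ is a barrier for the null model.

Each step $d=\rho_{l+1}-\rho_l$ with $l<k$ is nonzero. Since $h'\le1/4$, it increases $bx-\Psi(x)$ by at least $h'(\rho_l)d^2-d^2/8>\sigma h'(\rho_l)d^2$. So the population steps pass the Armijo test strictly.

For models with $r_{j(\delta)}\le1$, the function $\bar\ell^\delta/n$ and its gradient are uniformly Lipschitz on bounded sets, by Lemma 10(a) below. The iterates of models in $\mathcal C$ converge to the population iterates. Lemma 6(3) now shows that, for small $\epsilon$, w.h.p. (2) holds for every $\delta$ with $\delta^\circ\in\mathcal B$ and $r_{j(\delta)}\le\epsilon$.

The safeguarded score thus equals $V_k$ on these models and on the null model, and it is at most $V_\infty\le Cn$ everywhere. These are the only properties used in the proof of Proposition 7(3). ∎

**Corollary 9.** In the logistic case, models of size five have $\rho^2\ge20$ and $\gamma^2-\rho^2\ge20$. The quantity
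$$\rho^2(1-\rho/\gamma)=(\gamma^2-\rho^2)\frac{(\rho/\gamma)^2}{1+\rho/\gamma}$$
increases in each of these two variables. It is therefore at least $20(1-2^{-1/2})>\pi^2/2$. By (9), $\rho_1<0$, so $f_1(\rho)<f_1(0)$.

In the Poisson case, models of size one have $2\le\rho\le3$ and $\lambda e^{-\rho^2/2}\ge e^{18}$. By (10), $\rho_1\ge0.3e^{18}$ and $b\le10e^{9/2}\rho_1\le\rho_1^2$. Hence $f_1(\rho)\le\rho_1^3-e^{\rho_1^2/2}<-1=f_1(0)$.

In both cases the null model has a barrier, and Proposition 7(3) applies. ∎

## Appendix E. Proof of Theorem 5

We have $\langle\vartheta,z_i\rangle=\pm12$ and $\mathbb Ez_iz_i^{\sf T}=2I_2$. In either relevant model of size one,
$$L(w)=\frac w2\tanh6-\frac78\log\Big(2\cosh\frac w2\Big)-\frac18\log\Big(2\cosh\frac{3w}2\Big).$$

**The hypotheses hold.** Conditions (i) and (iii) are immediate. Hoeffding's inequality and a union bound give (ii). They also show that all entries of $n^{-1}\sum_i\mathbf x_i\mathbf x_i^{\sf T}$ are within $O(\sqrt{\log(p)/n})$ of those of ${\rm diag}(2,2,1,\dots,1)$.

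The linear predictors in (iv) are bounded, so (iv) follows. At the points in (v), all the weights $\psi''$ equal $\psi''(12)+O(\sqrt{\log(p)/n})$, so (v) follows. The rate for $\tilde\theta$ is part of H, and the rate for $\hat\theta^{\delta_\star}$ is shown in Appendix F.2. Also $n/(s^4\log p)\to\infty$.

The score $V_\infty$ satisfies (3) by Lemma 6. Since $L'(0)\ne0$, the limit $F_\infty$ strictly increases under inclusion. So $V_\infty$ also satisfies (4).

**The conclusion fails.** For $|w|\ge6$,
$$-{\rm sign}(w)L'(w)\ge\tfrac58\tanh3-\tfrac12>\tfrac1{10},\qquad|L''(w)|\le2e^{-|w|}.$$
The Newton step from $w$ points towards the origin and has length at least $e^{|w|}/20\ge2|w|$. All the iterates started at $6$ therefore have modulus at least $6$. At such points
$$L(w)\le-|w|/8\le-3/4<-\log2=L(0).$$
Thus the two relevant models of size one form a barrier for the null model, for every $k$. Lemma 6 shows that (4) fails, and Proposition 7(3) shows that $V_k$ is slow. ∎

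## Appendix F. Proof of the results of Section 3

### F.1. Estimates on the design

Write $\mathbb E_n$ for the average over $i$. For $1\le j\le p$,
$$\max(j,\log p)\le nr_j^2\le2j\log p,\qquad\binom pj\le e^{nr_j^2}.$$
For any fixed $K\ge0$, put $\omega_i=e^{K|z_i|}$. Gaussian tail bounds and the law of large numbers give, w.h.p.,
$$\max_i\|\mathbf x_i\|_\infty\le C\sqrt{\log p},\qquad\max_i\omega_i\le n^{1/4},\qquad\mathbb E_n[(1+y)^2\omega]\le C.$$

**Lemma 10.** *Fix $K$ and $R$. Let $g(t,z,y)$ be a fixed function of a finite-dimensional parameter $t$, with $|g|+|\nabla_tg|\le C(1+y)e^{C|z|}$ for $|t|\le R$. There are $C,\kappa,\epsilon>0$ such that w.h.p., for every set $J$ of $j\ge1$ irrelevant variables:*

- *(a) $\mathbb E_n[\omega\langle v,\xi_J\rangle^2]\le C(1+r_j^2\max_i\omega_i)|v|^2$ for all $v$;*
- *(b) $\sup_{|t|\le R}|\mathbb E_n[g(t,z,y)\xi_J]|\le Cr_j$;*
- *(c) if $r_j\le\epsilon$, then $-\nabla^2\ell^\delta(w)\succeq\kappa nI$ for all $\delta\subseteq\delta_\star\cup J$ and $|w|\le R$.*

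*Proof.* For (a) and (b), condition on all the $(z_i,y_i)$. For a unit vector $v$, the variables $X_i=\langle v,\xi_{i,J}\rangle$ are independent and satisfy $\mathbb Ee^{aX_i}\le e^{a^2/2}$. Hence $\mathbb Ee^{aX_i^2}\le(1-2a)^{-1/2}\le e^{2a}$ for $0\le a\le1/4$. Take a $1/2$-net of the unit sphere for each $J$ of size $j$. Together these nets have at most $5^j\binom pj\le e^{3nr_j^2}$ points.

Chernoff's bound gives $\sum_i\omega_iX_i^2\le2\sum_i\omega_i+20nr_j^2\max_i\omega_i$, outside an event of probability $e^{-5nr_j^2}$. A union bound over the nets and over $j$ has total probability at most $1/p$. The supremum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net. This proves (a).

For (b), we have $\sup_t\mathbb E_n[g^2]\le C$. So for fixed $t$ and $v$, the event $\mathbb E_n[gX]>Ar_j$ has probability at most $e^{-cA^2nr_j^2}$. For large $A$ we can take a union bound over $j$, the same nets, and a $1/p$-net of values of $t$, which has $p^{O(1)}$ points. Discretizing $t$ costs at most $C\sqrt{j\log p}/p\le Cr_j$.

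For (c), unit vectors $v$ satisfy $\mathbb E\langle v,\mathbf x\rangle^2\ge c$ and $\mathbb E\langle v,\mathbf x\rangle^4\le C$. By the Paley–Zygmund and Chebyshev inequalities, there are $a,T>0$ such that every set
$$\{\mathbf x:\ |\langle v,\mathbf x\rangle|\ge a,\ |\langle w,\mathbf x\rangle|\le T\},\qquad|v|=1,\ |w|\le R,$$
has probability at least $2a$. For $v,w$ supported on $\delta_\star\cup J$, these sets form a class of VC dimension $O(s+j)$.

For a class of VC dimension $d$, the expected uniform deviation between frequencies and probabilities is at most $C\sqrt{d/n}$ (Vershynin (2018), Theorem 8.3.23). By the bounded differences inequality, the deviation exceeds its mean by $2r_j$ with probability at most $e^{-8nr_j^2}$. So w.h.p. it is at most $Cr_j$ for all $J$, which is at most $a$ when $r_j\le\epsilon$ and $\epsilon$ is small. This gives (c) with $\kappa=a^3\min_{[-T,T]}\psi''$. ∎

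We record some consequences for $r=r_j\le1$. By (a) with $K=0$ and the Cauchy–Schwarz inequality, for any numbers $a_i$,
$$|\mathbb E_n[a\,\xi_J]|+|\mathbb E_n[a\,z]|\le C\,\mathbb E_n[a^2]^{1/2}.\tag{12}$$
Call $(e_i)$ *small* if $\max_i|e_i|\le C$ and $\mathbb E_n[\omega e^2]\le Cr^2$, for a sufficiently large fixed $K$. By (b) and (12),
$$|a_i-g(t,z_i,y_i)|\le Ce^{C|z_i|}|e_i|\ \text{ with }(e_i)\text{ small}\quad\Longrightarrow\quad|\mathbb E_n[a\,\xi_J]|\le Cr.\tag{13}$$
Finally, the triangle inequality and (a) with $j=1$ give
$$\|v\|_1\le C_0\sqrt{\log(p)/n}\quad\Longrightarrow\quad e_i=\langle v,\mathbf x_i\rangle\text{ is small and }\max_i|e_i|=o(1).\tag{14}$$

### F.2. Proof of Lemma 6

All statements below hold w.h.p., uniformly in $\delta$.

**Models in $\mathcal C$.** By the uniform law of large numbers, $\bar\ell^\delta/n$ and its first two derivatives converge to those of $L$, uniformly on compact sets. The Newton iterates therefore converge to the population iterates. By concavity, the maximizers and maxima of $\bar\ell^\delta/n$ and $\ell^\delta/n$ converge as well. Integrating over a ball of radius $1/n$ around $\hat\theta^\delta$ gives
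$$V_\infty(\delta)-C\log n\le V_{\rm ex}(\delta)\le\sup\ell^\delta.\tag{15}$$
The upper bound holds for every $\delta\in\Delta$. By (14) with $v=\tilde\theta-\theta_\star$, the coefficients of $Q/n$ on $\mathbb R^s$ converge to those of the Taylor polynomial of $L$. Hence $V/n\to F$ for all four scores.

The gradient of $\bar\ell^{\delta_\star}$ at $\vartheta$ is $O_P(\sqrt n)$, and on compact sets its negative Hessian lies between $\kappa nI$ and $CnI$. So $|\hat\theta^{\delta_\star}-\vartheta|\le\sqrt{\log(p)/n}$, and each Newton step multiplies the distance to $\hat\theta^{\delta_\star}$ by at most a constant. It follows that $V_k(\delta_\star)\ge V_\infty(\delta_\star)-C\log p$.

**Large models.** Maximizing each summand separately gives $\sup\ell\le\sum_iy_i^2\le Cn$. With $\tilde\eta_i=\langle\tilde\theta,\mathbf x_i\rangle$, the same argument and (14) give
$$\sup Q\le\ell(\tilde\theta)+\sum_i\frac{(y_i-\psi'(\tilde\eta_i))^2}{2\psi''(\tilde\eta_i)}\le Cn.$$
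So $V\le Cn$ on $\Delta$, while $V\ge-Cn$ on $\mathcal C$. For any fixed $\epsilon$, this proves (3) when $r_{j(\delta)}>\epsilon$, because then $n\le2j(\delta)\log(p)/\epsilon^2$.

From now on, $\delta=\delta^\circ\cup J$ with $j\ge1$ irrelevant variables, and $r=r_j\le\epsilon$ for a small constant $\epsilon$. To prove (3) it suffices to show $V(\delta)\le V(\delta^\circ)+Cnr^2$.

**The scores $V_\infty$ and $V_{\rm ex}$.** Let $w=(\hat\theta^{\delta^\circ},0)$. The relevant block of $\nabla\ell^\delta(w)$ equals $\hat\theta^{\delta^\circ}$, which is bounded. The irrelevant block is $O(nr)$ by Lemma 10(b). By Lemma 10(c), for $|v|\le1$,
$$\ell^\delta(w+v)\le\ell^\delta(w)+Cnr|v|-\kappa n|v|^2/2.$$
For small $\epsilon$ the right side is below $\ell^\delta(w)$ when $|v|=1$. By concavity the maximum is attained with $|v|<1$, so $\sup\ell^\delta\le V_\infty(\delta^\circ)+Cnr^2$. With (15) and $\log n\le nr^2$, this proves (3) for both scores.

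**The score $V_{\rm q}$.** Let $\alpha\in\mathbb R^s$ maximize $Q$ over $\delta^\circ$. At $(\alpha,0)$, the gradient of $Q/n$ within $\delta$ has zero relevant block. Its irrelevant block is
$$\mathbb E_n\big[\{y-\psi'(\tilde\eta)-\psi''(\tilde\eta)(\langle\alpha,z\rangle-\tilde\eta)\}\,\xi_J\big].$$
This is $O(r)$ by (13) and (14), on comparing $\tilde\eta_i$ with $\langle\vartheta,z_i\rangle$. Also $\psi''(\tilde\eta_i)\ge\psi''(\langle\vartheta,z_i\rangle)/2$ by (14), so $-\nabla^2Q\succeq\kappa nI/2$ within $\delta$. Hence $V_{\rm q}(\delta)\le V_{\rm q}(\delta^\circ)+Cnr^2$.

**The Newton iterates.** In the rest of the proof $z_i$ is restricted to $\delta^\circ$. Write $\theta_l^\delta=(\alpha_l,\beta_l)$ and $\theta_l^{\delta^\circ}=\alpha_l^\circ$. The $\alpha_l^\circ$ with $l\le k$ are bounded. We claim that
$$|\alpha_l-\alpha_l^\circ|\le Cr^2,\qquad|\beta_l|\le Cr,\qquad0\le l\le k,\tag{16}$$
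if either $k=1$ or $j\log p\le\sqrt n$. The case $l=0$ follows from H(3). Assume (16) for some $l<k$, and put
$$\eta_i=\langle\alpha_l^\circ,z_i\rangle,\qquad e_i=\langle\alpha_l-\alpha_l^\circ,z_i\rangle+\langle\beta_l,\xi_{i,J}\rangle.$$
The sequence $(e_i)$ is small. For $l=0$ this is (14). If $j\log p\le\sqrt n$, it follows from Lemma 10(a), from $r^2\le2/\sqrt n$, and from $\max_i|e_i|\le Cr\sqrt{j\log p}\le C$.

Let $d=\alpha_{l+1}^\circ-\alpha_l^\circ$, and define $\phi_i(x)=y_i-\psi'(x)-\psi''(x)\langle d,z_i\rangle$. Let $\mathcal H=-\nabla^2\bar\ell^\delta(\theta_l^\delta)/n$, so that $\mathcal H\succeq\kappa I$. The difference between the two Newton steps, $v=\theta_{l+1}^\delta-\theta_l^\delta-(d,0)$, solves $\mathcal Hv=(\mathsf R_1,\mathsf R_2)$, where
$$\mathsf R_1=\mathbb E_n[\{\phi(\eta+e)-\phi(\eta)\}z]-\frac{\alpha_l-\alpha_l^\circ}n,\qquad\mathsf R_2=\mathbb E_n[\phi(\eta+e)\xi_J]-\frac{\beta_l}n.\tag{17}$$
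Here we used the Newton equation in $\delta^\circ$, namely $\mathbb E_n[\phi(\eta)z]=(\alpha_l^\circ+d)/n$.

Between $\eta_i$ and $\eta_i+e_i$, the functions $\phi_i'$, $\phi_i''$ and $\psi'''$ are bounded by $Ce^{C|z_i|}$. By (13), both $\mathsf R_2$ and the off-diagonal block $\mathcal H_{12}=\mathbb E_n[\psi''(\eta+e)z\xi_J^{\sf T}]$ are $O(r)$. Taylor's formula and Lemma 10(b) give
$$\mathsf R_1=\mathbb E_n[\phi'(\eta)z\,\xi_J^{\sf T}]\,\beta_l+O(r^2)=O(r^2).$$
Thus $|v|\le Cr$. The first block equation, $\mathcal H_{11}v_1=\mathsf R_1-\mathcal H_{12}v_2$, then gives $|v_1|\le Cr^2$. This proves (16).

At $(\alpha_k^\circ,0)$, the two blocks of $\nabla\bar\ell^\delta$ are $O(n)$ and $O(nr)$. Concavity and (16) yield $V_k(\delta)\le V_k(\delta^\circ)+Cnr^2$. Parts 1 and 2 are proved.

For part 3, let $D_l=|\theta_l^\delta-(\alpha_l^\circ,0)|$, so that $D_0\le Cr$. Suppose $D_l\le1$. In logistic regression $\psi'$ and $\psi''$ are bounded and Lipschitz, which gives
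$$|\phi_i(\eta_i+e_i)-\phi_i(\eta_i)|^2\le C(1+|z_i|)^2|e_i|.$$
The average of the right side is at most $C\,\mathbb E_n[e^2]^{1/2}\le CD_l$. By (17), (12) and Lemma 10(b,c), $D_{l+1}\le C(r+D_l^{1/2})$. For small $\epsilon$, induction gives $D_l\le Cr^{2^{-l}}\le1$ for all $l\le k$. By (12), $\bar\ell^\delta/n$ is uniformly Lipschitz on bounded sets, and part 3 follows. ∎

### F.3. Proof of Proposition 7

Write $W=W_V$, and let $W(\mathcal S)$ be the total weight of a set $\mathcal S$ of models. Whenever (3) holds for the models with $j$ irrelevant variables,
$$W(\{\delta:\delta^\circ=\delta_0,\ j(\delta)=j\})\le p^{-(\mathsf u-c_1-1)j}\,W(\delta_0),\qquad\delta_0\in\mathcal C.\tag{18}$$

**Part 1.** Since $\delta_\star$ is the unique maximizer of $F$, we have $W(\delta_0)\le e^{-cn}W(\delta_\star)$ for $\delta_0\in\mathcal C\setminus\{\delta_\star\}$. For the scores in Lemma 6(1), (18) then gives
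$$W(\Delta\setminus\{\delta_\star\})\le\big(2p^{-(\mathsf u-c_1-1)}+e^{-cn}\big)W(\delta_\star).$$
The result for $V_k$ follows from this bound for $V_\infty$ when $\mathsf u$ is large, since $V_k\le V_\infty$ and $V_k(\delta_\star)\ge V_\infty(\delta_\star)-C\log p$.

**Part 2.** From a state in $\mathcal C$, an update adds an irrelevant variable with probability at most $p^{c_1-\mathsf u}\le p^{-3}$. An update that compares two different values of $F$ returns the smaller with probability at most $e^{-cn}$. A union bound over $p^2$ updates proves the first assertion.

For the second, designate one coordinate at each state, choosing an improving one at each $\delta\in\mathcal C\setminus\{\delta_\star\}$. The number of times the designated coordinate is selected in $N$ updates is Binomial$(N,1/p)$. On the event just described, $F$ never decreases, so after $2^s$ such selections the chain is at $\delta_\star$. With $N=\lceil Cp\rceil$ and $C$ large, $\mathbb P_\delta(\delta^{(N)}=\delta_\star)$ is therefore as close to one as we wish. Part 1 and the monotonicity in $N$ of the distance to stationarity finish the proof.

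**Part 3.** The initial law is bounded by $\Pi_V/\Pi_V(\delta_0)$, and invariant updates preserve this bound. Hence, for any $\mathcal S$ not containing $\delta_0$,
$$\mathbb P_{\delta_0}(\mathcal S\text{ is visited within }N\text{ updates})\le N\,W(\mathcal S)/W(\delta_0).\tag{19}$$
Take $\mathcal S=\{\delta:\delta^\circ\in\mathcal B\}$, which the chain must visit by time $\tau$. Let $D=F(\delta_0)-\max_{\mathcal B}F>0$, and note that $W(\delta_0)=e^{nF(\delta_0)+o(n)}$.

By Lemma 6 there is $\epsilon>0$ such that $V(\delta)\le n(F(\delta_0)-D/2)$ for all $\delta\in\mathcal S$ with $r_{j(\delta)}\le\epsilon$. For $V_1$ we use here the bound $V_1(\delta)\le V_1(\delta^\circ)+Cnr_{j(\delta)}^2$ from Appendix F.2. Moreover
$$\sum_\delta p^{-\mathsf u\|\delta\|_0}\le\exp(p^{1-\mathsf u})=e^{o(n)},$$
either if $\mathsf u\ge1$, or if $\mathsf u>0$ and $\log p/\log n\to1$. These models thus have total weight at most $e^{-Dn/3}W(\delta_0)$.

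Since $V\le Cn$, the remaining models have total weight at most
$$2^se^{Cn}\sum_{j:\,r_j>\epsilon}\exp(nr_j^2-\mathsf uj\log p).$$
This is at most $e^{-n}W(\delta_0)$, provided that $\mathsf uj\log p\ge Mnr_j^2$ for all these $j$, with $M$ a large constant. The condition holds if $\mathsf u\ge2M$. It also holds for every $\mathsf u>0$ and large $n$ when $\log p/\log n\to1$. Indeed, $r_j>\epsilon$ forces $j\ge\epsilon^2n/(2\log p)$, and then $\log(ep/j)=o(\log p)$. Now apply (19).

**Part 4.** Let $j_n=\lfloor\sqrt n/\log p\rfloor$, so that $j_n\log p\ge\sqrt n/2$ for large $n$. By time $\tau$, the Gibbs sampler started at $0$ must visit
$$\mathcal S=\{\delta:\|\delta^\circ\|_0=1,\ j(\delta)\le j_n\}\cup\{\delta:\delta^\circ=0,\ j(\delta)=j_n\}.$$
By Lemma 6(2) and (18), $W(\mathcal S)/W(0)\le e^{-cn}+p^{-j_n}\le2e^{-\sqrt n/2}$. The claim follows from (19). ∎
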